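# The Three-Term Polak–Ribière–Polyak Method for Bicriteria Optimization: A Counterexample and a Short Convergence Proof for a Corrected Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elboulqe and El Maghri stated that their bicriteria three-term conjugate gradient algorithm converges globally whenever the initial level set is bounded and the gradients are Lipschitz continuous near it. We show that this theorem, as stated in their preprint of March 2023, is false. For every Armijo constant, there are two strongly convex quadratics in the plane and a starting point for which the iterates converge to a point that is not Pareto critical. We then change one vector in the scheme, keeping an explicit direction and sufficient descent, and prove the announced conclusion for the corrected algorithm under the original hypotheses. The proof is direct and needs no uniform bound on the directions. It also gives an $O(\varepsilon^{-2})$ iteration bound for the corrected algorithm, and it covers the original algorithm when the difference of consecutive weights tends to zero.

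**Keywords.** Bicriteria optimization, Pareto critical point, Three-term conjugate gradient method, Armijo line search, Global convergence, Counterexample.

## 1 Introduction

Let $F_1,F_2:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradients $g_1,g_2$, and consider the problem

$$(P)\qquad \min_{x\in\mathbb R^n}\big(F_1(x),F_2(x)\big).$$

Descent methods for (P), which go back to Mukai [9] and to Fliege and Svaiter [4], decrease both criteria at each step. They seek a point where some convex combination of the two gradients vanishes.

For a single criterion, Zhang, Zhou and Li [11] added a third term to the Polak–Ribière–Polyak (PRP) direction. Their modified method (MPRP) has sufficient descent for any stepsize and converges globally with an Armijo-type rule. Elboulqe and El Maghri [3] extended it to (P) under the name B-MPRP. They replace the gradient at the iterate $x^k$ by $g^k=\lambda_kg_1(x^k)+(1-\lambda_k)g_2(x^k)$, with an explicit weight $\lambda_k\in[0,1]$. Their main result [3, Theorem 2.1] asserts that

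$$\liminf_{k\to+\infty}\|g^k\|=0 \tag{1}$$

under the assumptions (A1) and (A2) of Section 2.3. All our statements about [3] concern the version dated March 22, 2023.

The argument in [3] follows the scalar one. In the proof of Lemma 2.1(ii), it uses the estimate $\|g^k-g^{k-1}\|\le L\|x^k-x^{k-1}\|$, where $L$ is a Lipschitz constant of the gradients. This estimate overlooks the change from $\lambda_{k-1}$ to $\lambda_k$.

Related difficulties are known. Svaiter [10] showed that the multiobjective steepest descent direction need not be Lipschitz continuous. Lucambio Pérez and Prudente [8] gave examples where the vector Fletcher–Reeves and Dai–Yuan methods fail to converge with standard Wolfe steps. Lin and Du [7] study another three-term PRP method, with a different direction and a Wolfe-type search. These results do not decide whether (1) holds for B-MPRP, and we know of no earlier counterexample or repair.

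We show in Section 3 that **the theorem is false, so that no proof of it at full strength exists**. What we prove instead, in Theorem 2.1, is that (1) holds under (A1) and (A2) in two situations:

- for a corrected scheme, with no further hypothesis;
- for B-MPRP itself, provided that $\lambda_k-\lambda_{k-1}\to0$.

Both follow from one short argument. The correction uses the same weight at both points when forming the difference of gradients. This device is borrowed from multiobjective quasi-Newton methods [1, 6].

## 2 The B-MPRP method and its correction

A point $x$ is *Pareto critical* if $\lambda g_1(x)+(1-\lambda)g_2(x)=0$ for some $\lambda\in[0,1]$. At an iterate $x^k$, we write

$$g_i^k=g_i(x^k),\qquad u^k=g_1^k-g_2^k,\qquad g^k(\lambda)=g_2^k+\lambda u^k .$$

### 2.1 The two descent schemes

Each scheme attaches a trial direction $d^k(\lambda)$ to every $\lambda\in[0,1]$, selects a weight $\lambda_k$, and sets $g^k=g^k(\lambda_k)$ and $d^k=d^k(\lambda_k)$. The trial directions are $d^0(\lambda)=-g^0(\lambda)$ and, for $k\ge1$,

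$$d^k(\lambda)=-g^k(\lambda)+\frac{\langle g^k(\lambda),y\rangle\, d^{k-1}-\langle g^k(\lambda),d^{k-1}\rangle\, y}{\|g^{k-1}\|^2}. \tag{2}$$

The two schemes differ only in the vector $y$:

$$y=g^k(\lambda)-g^{k-1}\qquad\text{(B-MPRP)}, \tag{3}$$

$$y=g^k(\lambda_{k-1})-g^{k-1}\qquad\text{(corrected scheme)}. \tag{4}$$

We denote by $y^{k-1}$ the value of $y$ at $\lambda=\lambda_k$. If $F_1=F_2$, both schemes give the MPRP direction of [11].

To select the weight, put $\varphi_k(\lambda)=-\langle u^k,d^k(\lambda)\rangle$. Then $\varphi_0(\lambda)=\|u^0\|^2\lambda+\langle u^0,g_2^0\rangle$. For $k\ge1$, two opposite terms $\pm\lambda\langle u^k,y\rangle\langle u^k,d^{k-1}\rangle$ cancel, leaving

$$\varphi_k(\lambda)=\langle u^k,g^k(\lambda)\rangle+\frac{\langle u^k,y\rangle\langle g_2^k,d^{k-1}\rangle-\langle g_2^k,y\rangle\langle u^k,d^{k-1}\rangle}{\|g^{k-1}\|^2}. \tag{5}$$

Thus $\varphi_k(\lambda)=a_k\lambda+b_k$ is affine in both schemes. The weight $\lambda_k$ is the largest minimizer on $[0,1]$ of its primitive $f_k(\lambda)=\frac12a_k\lambda^2+b_k\lambda$, that is,

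$$\lambda_k=\begin{cases}\min\{1,\max\{0,-b_k/a_k\}\},&\text{if } a_k>0,\\ 1,&\text{if } a_k\le0\text{ and }a_k+2b_k\le0,\\ 0,&\text{if } a_k\le 0\text{ and }a_k+2b_k>0.\end{cases} \tag{6}$$

With the choice (3) and $k\ge1$, formula (5) gives

$$a_k=\|u^k\|^2+\frac{\|u^k\|^2\langle g_2^k,d^{k-1}\rangle-\langle u^k,g_2^k\rangle\langle u^k,d^{k-1}\rangle}{\|g^{k-1}\|^2},$$

$$b_k=\langle u^k,g_2^k\rangle+\frac{\langle g_1^k,g_2^k-g^{k-1}\rangle\langle g_2^k,d^{k-1}\rangle-\langle g_2^k,g_2^k-g^{k-1}\rangle\langle g_1^k,d^{k-1}\rangle}{\|g^{k-1}\|^2}.$$

Hence (2), (3) and (6) are exactly the scheme (9)–(16) of [3], including its treatment of ties. With the choice (4), we simply have $a_k=\|u^k\|^2$ and $b_k=\varphi_k(0)$.

The next property is proved in [3] for B-MPRP. The same argument serves for both schemes.

**Proposition 2.1** *In both schemes,*

$$\langle g_i^k,d^k\rangle\le\langle g^k,d^k\rangle=-\|g^k\|^2,\qquad i=1,2. \tag{7}$$

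**Proof** The fraction in (2) is orthogonal to $g^k(\lambda)$, which gives the equality. Since $\lambda_k$ minimizes $f_k$ on $[0,1]$,

$$\langle g^k(\lambda)-g^k,d^k\rangle=-(\lambda-\lambda_k)f_k'(\lambda_k)\le0,\qquad \lambda\in[0,1].$$

Take $\lambda=1$ and $\lambda=0$. □

### 2.2 Armijo-type steplength

Fix $\rho>0$ and suppose that $g^k\ne0$. By (7), the condition

$$F_i(x^k+td^k)<F_i(x^k)-\rho t^2\|d^k\|^2,\qquad i=1,2, \tag{8}$$

holds for all small $t>0$. As in [3], let $t_k$ be the largest of $1,\frac12,\frac14,\dots$ that satisfies it. We shall work with the two positive numbers

$$s_k=t_k\|d^k\|,\qquad q_k=\frac{\|g^k\|^2}{\|d^k\|}.$$

The first is the length of the step. The second is the quantity that appears in Zoutendijk's classical condition (see, e.g., [2, 5]). By (7) and the Cauchy–Schwarz inequality, $q_k\le\|g^k\|\le\|d^k\|$.

The following bound is needed only in Section 3.

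**Proposition 2.2** *If $F_1$ and $F_2$ are convex, then $\rho s_k<q_k$.*

**Proof** The convex function $G=\lambda_kF_1+(1-\lambda_k)F_2$ has gradient $g^k$ at $x^k$. By (7) and (8),

$$-s_kq_k=t_k\langle g^k,d^k\rangle\le G(x^k+t_kd^k)-G(x^k)<-\rho s_k^2.\qquad\square$$

### 2.3 Algorithm and convergence analysis

Once (3) or (4) has been chosen, the algorithm runs as follows.

- **Step 0.** Take $x^0\in\mathbb R^n$, $\rho>0$ and $k=0$.
- **Step 1.** Obtain $\lambda_k$ from (6), and then $g^k$ and $d^k$.
- **Step 2.** Stop if $g^k=0$, in which case $x^k$ is Pareto critical.
- **Step 3.** Find the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ satisfying (8).
- **Step 4.** Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

In the rest of this section the algorithm is supposed never to stop. The hypotheses are those of [3].

**(A1)** The set $\mathcal L=\{x: F_i(x)\le F_i(x^0),\ i=1,2\}$ is bounded.

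**(A2)** Both gradients are $L$-Lipschitz continuous on an open set containing $\mathcal L$.

The set $\mathcal L$ is then compact, and it contains all the iterates by (8). Put

$$c=\max\{1,L+2\rho\},\qquad \Delta=F_1(x^0)-\min_{\mathcal L}F_1 .$$

We begin with the usual backtracking estimates.

**Lemma 2.1** *Under (A1) and (A2), both schemes satisfy $\sum_k s_k^2\le\Delta/\rho$ and $q_k\le cs_k$. In particular, $s_k\to0$ and $q_k\to0$.*

**Proof** Summing (8) with $i=1$ and $t=t_k$ gives the first bound.

If $t_k=1$, then $q_k\le\|d^k\|=s_k$. Otherwise (8) fails at $2t_k$. Let $t\le 2t_k$ be the smallest positive number at which it fails, say for the index $i$. The segment from $x^k$ to $x^k+td^k$ lies in $\mathcal L$, so (A2) and (7) give

$$-\rho t^2\|d^k\|^2\le F_i(x^k+td^k)-F_i(x^k)\le-t\|g^k\|^2+\tfrac L2t^2\|d^k\|^2 .$$

Hence $q_k\le(\rho+\frac L2)\,t\|d^k\|\le(L+2\rho)s_k$. □

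**Theorem 2.1** *Assume (A1) and (A2).*

*(i) The corrected scheme satisfies $\liminf_{k\to+\infty}\|g^k\|=0$.*

*(ii) B-MPRP satisfies*

$$\liminf_{k\to+\infty}\|g^k\|\le2\limsup_{k\to+\infty}|\lambda_k-\lambda_{k-1}|\,\|u^k\| .$$

*In particular, it satisfies (1) if $\lambda_k-\lambda_{k-1}\to0$.*

**Proof** By (2) and the Cauchy–Schwarz inequality, $\|d^k\|\le\|g^k\|\big(1+2\|y^{k-1}\|/q_{k-1}\big)$. Multiplying by $\|g^k\|/\|d^k\|$, we obtain

$$\|g^k\|\le\frac{q_k}{q_{k-1}}\Big(q_{k-1}+2\|y^{k-1}\|\Big),\qquad k\ge1. \tag{9}$$

The positive sequence $(q_k)$ tends to zero, so $q_k\le q_{k-1}$ for infinitely many $k$. Along these indices, (9) yields

$$\liminf_{k\to+\infty}\|g^k\|\le2\limsup_{k\to+\infty}\|y^{k-1}\|.$$

By (A2), the vector (4) has norm at most $Ls_{k-1}$, which tends to zero. This proves (i). For B-MPRP,

$$y^{k-1}=\big(g^k(\lambda_{k-1})-g^{k-1}\big)+(\lambda_k-\lambda_{k-1})u^k .$$

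The first term again tends to zero, and $(u^k)$ is bounded because $\mathcal L$ is compact. This proves (ii). □

Whenever (1) holds, compactness of $\mathcal L\times[0,1]$ gives a Pareto critical cluster point of $(x^k)$. Inequality (9) also provides a rate.

**Corollary 2.1** *Under (A1) and (A2), the corrected scheme satisfies, for every $N\ge0$,*

$$\min_{0\le k\le N}\|g^k\|^2\le\frac{(c+2L)^2\Delta}{\rho\,(N+1)} .$$

*It therefore reaches $\|g^k\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations.*

**Proof** Put $C=c+2L$. By (9) and Lemma 2.1, $\|g^k\|\le Cs_{k-1}\,q_k/q_{k-1}$ for $k\ge1$. Multiply these inequalities, and use $q_0=\|g^0\|$ and $q_N\le Cs_N$, to get

$$\prod_{k=0}^N\|g^k\|\le\prod_{k=0}^N Cs_k .$$

The result follows from the arithmetic–geometric mean inequality and $\sum_k s_k^2\le\Delta/\rho$. □

Products of steplengths were bounded through the same mean inequality by Gilbert and Nocedal [5].

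## 3 Counterexamples and comparison

We now show that (A1) and (A2) alone do not give (1) for B-MPRP. In our examples the weight ends up alternating between $0$ and $1$. The directions then grow geometrically, and the steps are too short to reach a critical point.

Let $v_1=(2,1)$ and $v_2=(-2,1)$. We first compute one iteration of B-MPRP, with $k\ge1$, from the data

$$g_1^k=v_1,\qquad g_2^k=v_2,\qquad g^{k-1}=(\sigma,1),\qquad d^{k-1}=(\mu,-\nu).$$

Write $\tau=4\lambda-2$, so that $g^k(\lambda)=(\tau,1)$, $u^k=(4,0)$ and $y=(\tau-\sigma,0)$. Then (2) gives

$$d^k(\lambda)=-(\tau,1)+\frac{\nu(\tau-\sigma)}{1+\sigma^2}\,(1,-\tau),\qquad \varphi_k(\lambda)=4\Big(\tau-\frac{\nu(\tau-\sigma)}{1+\sigma^2}\Big). \tag{10}$$

Suppose moreover that $\sigma=\pm2$ and $\nu\ge5$. The values of $\varphi_k$ at the midpoint $\tau=0$ and at the endpoint $\tau=-\sigma$ are

$$\frac{4\sigma\nu}5\qquad\text{and}\qquad4\sigma\Big(\frac{2\nu}5-1\Big). \tag{11}$$

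Both have the sign of $\sigma$ and modulus at least $8\nu/5$. These two signs determine $\lambda_k$, because $\varphi_k$ is affine and

$$f_k(\lambda)-f_k(0)=\lambda\,\varphi_k\big(\tfrac\lambda2\big),\qquad f_k(\lambda)-f_k(1)=(\lambda-1)\,\varphi_k\big(\tfrac{1+\lambda}2\big).$$

The unique minimizer is $\lambda_k=0$ if $\sigma=2$, and $\lambda_k=1$ if $\sigma=-2$. In both cases,

$$g^k=(-\sigma,1),\qquad d^k=\Big(\sigma\big(1-\tfrac{2\nu}5\big),\,-1-\tfrac{8\nu}5\Big). \tag{12}$$

From now on we write $d^k=(\mu_k,-\nu_k)$.

**Theorem 3.1** *Let $\rho>0$, let $B\subset\mathbb R^2$ be the closed disc with centre $0$ and radius $4/\rho$, and take*

$$F_i(x)=\langle v_i,x\rangle+\tfrac12\operatorname{dist}(x,B)^2,\quad i=1,2,\qquad x^0=0.$$

*Then (A1) and (A2) hold, but B-MPRP gives $\|g^k\|=\sqrt5$ for every $k\ge1$. Its iterates converge to a point that is not Pareto critical.*

**Proof** Each $F_i$ is convex and coercive. Its gradient is $v_i+x-P_B(x)$, where $P_B$ is the projection onto $B$. This gradient is globally Lipschitz continuous and equals $v_i$ on $B$. In particular, (A1) and (A2) hold.

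At $k=0$ we have $\varphi_0(\lambda)=16\lambda-8$. Hence $\lambda_0=\frac12$, $g^0=(0,1)$ and $d^0=(0,-1)$. Proposition 2.2 gives $\rho s_0<1$, so $x^1\in B$.

At $k=1$, formula (10) with $\sigma=0$ and $\nu=1$ gives $a_1=b_1=0$. By (6), $\lambda_1=1$, so that $g^1=(2,1)$ and $d^1=(0,-5)$.

Suppose that $x^1,\dots,x^k\in B$. Repeated use of (12) shows that

$$g^j=\big(2(-1)^{j-1},1\big),\qquad \nu_j\ge5\,(8/5)^{j-1},\qquad1\le j\le k .$$

By Proposition 2.2, $\rho s_j<q_j\le5/\nu_j\le(5/8)^{j-1}$ for these $j$. Therefore

$$\rho\|x^{k+1}\|\le\rho\sum_{j=0}^ks_j<1+\frac83<4,$$

and $x^{k+1}\in B$. By induction these relations hold for every $k\ge1$.

Thus $\|g^k\|=\sqrt5$ for $k\ge1$. The steps have finite total length, so $(x^k)$ converges to a point of $B$. At that point every convex combination of the gradients has second coordinate $1$. □

This disproves Theorem 2.1 of [3]. Since $\|d^k\|\to+\infty$, it also disproves Lemma 2.1(ii) of that paper.

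The example meets a tie at $k=1$, and its criteria are affine on $B$. The failure depends on neither feature.

**Theorem 3.2** *Let $\rho>0$, and take*

$$F_1(x)=\langle v_1,x\rangle+\tfrac{3\delta}2\|x\|^2,\qquad F_2(x)=\langle v_2,x\rangle+\tfrac\delta2\|x\|^2,\qquad x^0=0 .$$

*For all sufficiently small $\delta>0$, B-MPRP gives $\|g^k\|\ge\frac12$ for every $k$, and its iterates converge to a point that is not Pareto critical. Moreover, every $f_k$ has a unique minimizer on $[0,1]$.*

**Proof** Let $B'$ be the closed disc with centre $0$ and radius $10/\rho$. On $B'$ we have $\|g_i(x)-v_i\|\le30\delta/\rho$. Take $\delta$ so small that, on $B'$, every convex combination of the gradients has squared norm at most $6$ and second coordinate at least $\frac12$. Proposition 2.2 then gives, successively, $\rho s_0<3$ and $\rho s_1<3$. In particular, $x^1,x^2\in B'$.

Consider the property

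$$(H_k)\qquad\lambda_k\in\{0,1\},\qquad\nu_k\ge5\,(3/2)^{k-2},\qquad|\mu_k|\le\nu_k .$$

*First step: $(H_2)$ holds for small $\delta$.* As before, $\lambda_0=\frac12$ is the unique minimizer of $f_0$, and $g^0=-d^0=(0,1)$. Put $e=\delta t_0$, so that $0<e\le\delta$. Then $g_1^1=(2,1-3e)$ and $g_2^1=(-2,1-e)$, and (5) gives

$$\varphi_1(\lambda)=2e\big((16+2e)\lambda-(9-e)\big).$$

For small $\delta$, the unique minimizer of $f_1$ is therefore $\lambda_1=(9-e)/(16+2e)$.

Let $\delta\to0$. Then $4\lambda_1-2\to\frac14$. By continuity of (2), and by (10) with $\sigma=0$ and $\nu=1$,

$$g^1\to\big(\tfrac14,1\big),\qquad d^1\to\big(0,-\tfrac{17}{16}\big).$$

Since $x^2\in B'$, we also have $g_i^2\to v_i$. Formula (10) with $\sigma=\frac14$ and $\nu=\frac{17}{16}$ now shows that $\varphi_2\to1$ uniformly on $[0,1]$. For small $\delta$, the unique minimizer of $f_2$ is thus $\lambda_2=0$, and $d^2\to(-\frac14,-\frac{11}2)$. This gives $(H_2)$.

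*Second step: for small $\delta$ and all $k\ge3$, if $x^{k-1},x^k\in B'$, then $(H_{k-1})$ implies $(H_k)$.* Put $\nu=\nu_{k-1}\ge5$. The vectors $g_1^k$, $g_2^k$ and $g^{k-1}$ lie within $30\delta/\rho$ of $v_1$, $v_2$ and $(\sigma,1)$ respectively, where $\sigma=4\lambda_{k-1}-2=\pm2$.

Both $d^k(\lambda)$ and $\varphi_k(\lambda)$ are affine in $d^{k-1}$. Their coefficients are fixed smooth functions of $(g_1^k,g_2^k,g^{k-1},\lambda)$ on the region $g^{k-1}\ne0$, and $1+\|d^{k-1}\|\le2\nu$. For small $\delta$, they therefore differ from the expressions (10) by at most $K\delta\nu$ on $[0,1]$, where $K$ depends only on $\rho$.

Require $K\delta\le\frac1{10}$. An error of $\nu/10$ cannot change the signs of the values (11), so $\lambda_k=1-\lambda_{k-1}$ is the unique minimizer of $f_k$. Comparison with (12) gives

$$\nu_k\ge\tfrac85\nu-\tfrac1{10}\nu=\tfrac32\nu,\qquad|\mu_k|\le\tfrac45\nu+\tfrac1{10}\nu\le\nu_k ,$$

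which proves $(H_k)$.

*Third step: the iterates stay in $B'$.* Suppose that $x^0,\dots,x^k\in B'$, with $k\ge2$. Then $(H_2),\dots,(H_k)$ hold, and Proposition 2.2 gives

$$\rho\|x^{k+1}\|\le\rho\sum_{j=0}^ks_j<3+3+\sum_{j=2}^k\frac6{\nu_j}\le6+\frac{18}5<10 .$$

By induction, all the iterates lie in $B'$ and the steps have finite total length. Hence $\|g^k\|\ge\frac12$ for every $k$, and $(x^k)$ converges in $B'$, which contains no Pareto critical point. □

The corrected scheme behaves differently on these problems. For any convex criteria satisfying (A1) and (A2), Proposition 2.2 gives $\|y^{k-1}\|\le Ls_{k-1}\le Lq_{k-1}/\rho$. Unless the algorithm stops at a critical point, (9) then yields

$$\|g^k\|\le(1+2L/\rho)\,q_k\to0,$$

so every cluster point is Pareto critical.

We finally compare the proofs. The argument of [11], adopted in [3], supposes that $\|g^k\|\ge\varepsilon$ for all $k$. It bounds the gradients, derives an eventual contraction for $\|d^k\|$, sums a geometric series, and then treats two cases according to $\liminf t_k$. In Theorem 2.1, these steps are replaced by inequality (9) and the fact that a positive sequence tending to zero must decrease infinitely often. Taking $F_1=F_2$ gives the same simplification for the scalar MPRP method with the steplength of Section 2.2.
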